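# A Short Proof of the Expectation Bounds for Gaussian Sketches in Strong Constraint 4D-Var

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subrahmanya, Rao and Saibaba analyzed one Gauss–Newton step of strong constraint 4D-Var in which the data-misfit Hessian is approximated from a Gaussian sketch. For the randomized SVD and Nyström approximations, in exact arithmetic and with oversampling at least two, they bounded the expected error in the step and the expected condition number after preconditioning. We give a short, self-contained proof with the same hypotheses and constants. One integration by parts shows that, with $\ell$ samples, no eigendirection carries more than a fraction $1/(\ell-1)$ of the mean trace error. Summing over the leading directions gives the result. This replaces both the structural bound for the randomized range finder and the Gaussian matrix moments used with it. The same lemma gives their bounds for the single view sketch, with sketch sizes $2r+1$ and $4r+3$ for target rank $r$.

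## 1 Introduction

Strong constraint 4D-Var estimates the initial state of a dynamical model from a prior and noisy observations. Each Gauss–Newton (GN) step requires a linear solve with a matrix $I+H$, where $H$ is positive semidefinite and often has rapidly decaying eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. A low-rank approximation $\widehat H$ can either replace $H$ in this system or serve to precondition it.

Subrahmanya et al. (2024) build $\widehat H$ from $\ell=r+p$ Gaussian vectors, with $p\ge2$. Their main result (Theorem 1 for the randomized SVD, Theorem 2 for Nyström) bounds the expected relative error in the step by

$$
\Psi_H(r,p)=\lambda_{r+1}+\frac{r}{p-1}\sum_{j>r}\lambda_j ,
$$

and the expected condition number by $1+\Psi_H(r,p)$. The difficulty lies in the estimate $\mathbb E\|H-\widehat H\|_2\le\Psi_H(r,p)$, which they obtain from Halko et al. (2011) and Martinsson and Tropp (2020). This paper proves that estimate from scratch by a simpler argument.

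**Contributions.** All results concern one GN step, Gaussian test matrices and exact arithmetic. Apart from Remark 2, the bounds are known, and the contribution is the proof.

1. **A self-bounding inequality.** Lemma 2 bounds the mean error in each eigendirection by the total mean error divided by $\ell-1$, up to a regularization term that tends to zero. The inequality does not involve the target rank, and its only probabilistic tool is scalar Gaussian integration by parts.
2. **The main theorem.** Adding $r$ copies of this inequality produces the factor $r/(p-1)$. This proves the randomized SVD and Nyström theorems together.
3. **The single view sketch.** Two applications of the same lemma prove Theorem 3 of Subrahmanya et al., with their sketch sizes and constants.

**Literature review.** The standard proof is due to Halko et al. (2011, Theorems 9.1 and 10.5). It splits the test matrix into blocks $\Omega_1,\Omega_2$ along the leading and trailing singular vectors. With $\Sigma_2$ the matrix of trailing singular values, it then takes four steps:

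1. Show that the blocks are independent and that $\Omega_1$ has full row rank almost surely.
2. Prove a structural bound for the error in terms of $\Sigma_2\Omega_2\Omega_1^\dagger$.
3. Condition on $\Omega_1$ and average over $\Omega_2$.
4. Evaluate the inverse Wishart moment $\mathbb E\|\Omega_1^\dagger\|_F^2=r/(p-1)$.

The simplest version we know handles step 2 by comparison with an explicit approximation (Boutsidis et al., 2014); see also the survey of Epperly et al. (2026). Step 4 needs its own argument, usually a Schur complement and a chi-square integral (see Yang, 2026, Section 2.4). Witten and Candès (2015) and Epperly and Webber (2026) instead reduce to a worst-case matrix whose leading eigenvalues tend to infinity. They obtain sharp worst-case results, which we do not pursue.

Our proof of the main theorem uses none of the four steps. Lemma 2 with identity covariance is the upper bound in step 4, and its proof is no longer for a general covariance. So a single calculation, which would otherwise supply only the last step, replaces all four.

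Integration by parts against a resolvent is a standard technique in random matrix theory (Pastur and Shcherbina, 2011). It is related to the identities of Stein (1981) and Haff (1979), the second of which yields inverse Wishart moments. The results closest to Lemma 2 are those of Dereziński et al. (2020) and Dereziński and Rebrova (2022, Theorems 3.1 and 3.8), which relate the expected projector to the mean approximation error. Their estimates have correction factors depending on the dimension or the stable rank, and the latter paper bounds the error itself by citing Halko et al. We have not found inequality (4) below, or its use to derive the error bound, in earlier work.

## 2 Background

Fix a GN iterate with gradient $g\ne0$. Let $\Gamma$ be the positive definite prior covariance, let $A\in\mathbb R^{m\times n}$ be the prior-preconditioned linearized forward operator, and put $H=A^\top A$. The GN step is

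$$
\delta x=-\Gamma^{1/2}(I+H)^{-1}\Gamma^{1/2}g .
$$

A positive semidefinite approximation $\widehat H$ has two uses.

**SketchSolv** computes a step $\delta\widehat x$ by the same formula with $\widehat H$ in place of $H$. Writing $\|x\|_M=(x^\top Mx)^{1/2}$, its relative error is

$$
\mathrm{err}=\frac{\|\delta x-\delta\widehat x\|_{\Gamma^{-1}}}{\|\delta x\|_{\Gamma^{-1}}}.
$$

**SketchPrec** uses $I+\widehat H$ to precondition conjugate gradients. The relevant condition number is

$$
\kappa=\kappa_2\big((I+\widehat H)^{-1/2}(I+H)(I+\widehat H)^{-1/2}\big).
$$

## 3 Methodology

Let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian, put $Y=A\Omega$, and let $Q$ be the orthonormal factor in a thin QR factorization of $Y$. We use only that $Q$ is a function of $\Omega$, has at most $\ell$ orthonormal columns, and satisfies $QQ^\top Y=Y$.

**RandSVD.** The approximation is $\widehat H=A^\top QQ^\top A$.

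**Nyström.** The approximation is

$$
\widehat H=H\Omega(\Omega^\top H\Omega)^\dagger\Omega^\top H=A^\top Y(Y^\top Y)^\dagger Y^\top A .
$$

Algorithm 2 of Subrahmanya et al. adds a shift proportional to machine precision and truncates the output to rank $r$. Their analysis includes neither operation. We also take the shift to be zero, but we treat both the full and the truncated output.

Before truncation, both methods have the form

$$
\widehat H=A^\top PA,\qquad P\text{ an orthogonal projector with }PY=Y. \tag{1}
$$

This link between them is known as the Gram correspondence; see Epperly and Webber (2026, Section 3.4).

**SingleView.** Take $\ell=\ell_1$ and draw an independent standard Gaussian $\Phi\in\mathbb R^{m\times\ell_2}$. The approximation is $\widehat H=\widehat A^\top\widehat A$, where $\widehat A=Q(\Phi^\top Q)^\dagger\Phi^\top A$.

## 4 Analysis of the sketching methods

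We fix notation in Section 4.1 and state the theorems in Section 4.2. Section 4.3 reduces them to a bound on $\|H-\widehat H\|_2$, which is proved in Section 4.4.

### 4.1 Setup for the analysis

Following Subrahmanya et al., assume $1\le r\le m\le n$. Write the SVD as $A=U\Sigma V^\top$, where $U\in\mathbb R^{m\times m}$ is orthogonal, $\Sigma^2=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and $V$ has orthonormal columns $v_1,\dots,v_m$. Set $\lambda_j=0$ for $j>m$, and define

$$
\tau=\sum_{j>r}\lambda_j,\qquad E=H-\widehat H .
$$

The symbol $\preceq$ denotes the positive semidefinite order, $e_i$ is the $i$th coordinate vector, and $\delta_{ij}$ is the Kronecker delta.

Let $X\sim\mathcal N(0,\lambda)$, and let $f$ be continuously differentiable with $f$ and $f'$ of polynomial growth. Integration by parts against the Gaussian density gives

$$
\mathbb E[Xf(X)]=\lambda\,\mathbb E[f'(X)]. \tag{2}
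$$

If $\lambda=0$, both sides vanish.

### 4.2 Summary of main results

The theorems are numbered as in Subrahmanya et al. (2024).

**Theorem 1 (RandSVD).** *Let $\ell=r+p$ with $p\ge2$, and let $\widehat H$ be the RandSVD approximation. Then*

$$
\mathbb E[\mathrm{err}]\le\Psi_H(r,p),\qquad \mathbb E[\kappa]\le1+\Psi_H(r,p). \tag{3}
$$

**Theorem 2 (Nyström).** *Let $\ell=r+p$ with $p\ge2$. Then (3) holds for the unshifted Nyström approximation, and also for its truncation to the $r$ largest eigenvalues.*

**Theorem 3 (SingleView).** *Let $\ell_1=2r+1$ and $\ell_2=2\ell_1+1$, and let $\widehat H$ be the SingleView approximation. With $\Theta_H=4\sqrt{\lambda_1\tau}+4\tau$,*

$$
\mathbb E[\mathrm{err}]\le\Theta_H,\qquad \mathbb E[\sqrt\kappa\,]\le1+\Theta_H .
$$

The proofs are in Section 4.4.

### 4.3 Structural analysis

The first lemma contains Theorems 4 and 5 of Subrahmanya et al. The argument for the step is theirs. For the condition number, a comparison of quadratic forms replaces their norm inequalities for matrix products. Frangella et al. (2023) give related bounds.

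**Lemma 1.** *Let $\widehat H\succeq0$ and $\eta=\|E\|_2$. Then $\mathrm{err}\le\eta$ and $\kappa\le(1+\eta)^2$. If $E\succeq0$, then $\kappa\le1+\eta$.*

*Proof.* The vectors $u=\Gamma^{-1/2}\delta x$ and $\widehat u=\Gamma^{-1/2}\delta\widehat x$ satisfy $(I+\widehat H)\widehat u=(I+H)u$. Hence $\widehat u-u=(I+\widehat H)^{-1}Eu$, which has norm at most $\eta\|u\|_2$.

Next,

$$
I+H\preceq I+\widehat H+\eta I\preceq(1+\eta)(I+\widehat H),
$$

and the same holds with $H$ and $\widehat H$ exchanged. The preconditioned matrix therefore has its eigenvalues in $[(1+\eta)^{-1},1+\eta]$. If $E\succeq0$, then $I+\widehat H\preceq I+H$, so they lie in $[1,1+\eta]$. ∎

### 4.4 Analysis in expectation

The next lemma is the core of the proof. In it, $N$ is a smooth substitute for the residual projector $I-P$, and $d_i$ is the corresponding mean error in the $i$th eigendirection.

**Lemma 2 (Self-bounding inequality).** *Let $\lambda_1,\dots,\lambda_m\ge0$, and let $Y\in\mathbb R^{m\times\ell}$ have independent entries $Y_{jk}\sim\mathcal N(0,\lambda_j)$. For $\varepsilon>0$, put*

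$$
N=(I+\varepsilon^{-1}YY^\top)^{-1},\qquad d_i=\lambda_i\,\mathbb E[N_{ii}].
$$

*Then, for every $i$,*

$$
(\ell-1)\,d_i\le\varepsilon+\sum_{j=1}^m d_j . \tag{4}
$$

*Consequently, if $r\le m$ and $\ell\ge r+2$,*

$$
\sum_{i\le r}d_i\le\frac{r}{\ell-r-1}\Big(\varepsilon+\sum_{j>r}\lambda_j\Big). \tag{5}
$$

*Proof.* By definition, $0\preceq N\preceq I$ and $NYY^\top=\varepsilon(I-N)$. Differentiating the inverse gives $\partial N=-\varepsilon^{-1}N\,\partial(YY^\top)\,N$, so

$$
\frac{\partial N_{ij}}{\partial Y_{jk}}=-\varepsilon^{-1}\big[N_{ij}(NY)_{jk}+N_{jj}(NY)_{ik}\big].
$$

By the product rule and the identity for $NYY^\top$,

$$
\begin{aligned}
\sum_{k=1}^{\ell}\frac{\partial(N_{ij}Y_{ik})}{\partial Y_{jk}}
&=\ell\,\delta_{ij}N_{ii}-N_{ij}(\delta_{ij}-N_{ij})-N_{jj}(1-N_{ii})\\
&\ge(\ell-1)\,\delta_{ij}N_{ii}-N_{jj}.
\end{aligned}
$$

Since $N$ is bounded, (2) applies to $N_{ij}Y_{ik}$ as a function of $Y_{jk}$. Therefore

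$$
\varepsilon\ \ge\ \mathbb E\big[(NYY^\top)_{ii}\big]
=\sum_{j,k}\mathbb E\big[Y_{jk}\,N_{ij}Y_{ik}\big]
=\sum_{j,k}\lambda_j\,\mathbb E\Big[\frac{\partial(N_{ij}Y_{ik})}{\partial Y_{jk}}\Big]
\ \ge\ (\ell-1)d_i-\sum_j d_j ,
$$

which is (4).

Let $S=\sum_{i\le r}d_i$. Sum (4) over $i\le r$ and use $d_j\le\lambda_j$ for $j>r$. This gives $(\ell-1)S\le r\big(\varepsilon+S+\sum_{j>r}\lambda_j\big)$, which rearranges to (5). ∎

*Proof of Theorem 1.* We prove (3) for every approximation of the form (1). Replacing $(A,Y,P)$ by $(U^\top A,U^\top Y,U^\top PU)$ changes neither $H$ nor $\widehat H$, so assume $A=\Sigma V^\top$. The columns of $Y$ are then independent centered Gaussian vectors with diagonal covariance $AA^\top=\Sigma^2$, and Lemma 2 applies.

We have $E=A^\top(I-P)A\succeq0$ and $AA^\top\preceq\lambda_{r+1}I+\sum_{i\le r}\lambda_ie_ie_i^\top$. Hence

$$
\|E\|_2=\|(I-P)AA^\top(I-P)\|_2\le\lambda_{r+1}+s,
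\qquad s:=\sum_{i\le r}\lambda_i(1-P_{ii}). \tag{6}
$$

Since $Y^\top(I-P)=0$, the symmetric matrix $N$ acts as the identity on the range of $I-P$. Thus $N=(I-P)+PNP\succeq I-P$, and $\mathbb E[s]\le\sum_{i\le r}d_i$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ in (5) gives

$$
\mathbb E[s]\le\frac{r}{p-1}\,\tau . \tag{7}
$$

So $\mathbb E\|E\|_2\le\Psi_H(r,p)$, and Lemma 1 gives (3). ∎

**Remark 1.** As $\varepsilon\to0$, the matrix $N$ tends to $I-P$, where $P$ projects exactly onto the range of $Y$. For this $P$, bounded convergence turns (4) into

$$
(\ell-1)\,\mathbb E[v_i^\top Ev_i]\le\mathbb E[\operatorname{tr}E].
$$

The $r$ leading directions therefore carry at most a fraction $r/(\ell-1)$ of the mean trace error. The others carry at least a fraction $(p-1)/(\ell-1)$, and their total is at most $\tau$. The constant $r/(p-1)$ is the ratio of these two fractions.

*Proof of Theorem 2.* The full Nyström approximation has the form (1), so the preceding proof covers it.

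For the truncation, the error bound is due to Tropp et al. (2017a), and the passage from trace to norm below follows an idea of Gu (2015). We use two classical facts about a symmetric $n\times n$ matrix $M$ with eigenvalues $\lambda_j(M)$ in decreasing order:

- (Ky Fan) $\sum_{i\le r}\lambda_i(M)\ge\sum_{i\le r}v_i^\top Mv_i$ for orthonormal $v_1,\dots,v_r$.
- (Weyl) $\lambda_j(M-T)\ge\lambda_{j+r}(M)$ for $j\le n-r$, if $T$ is symmetric of rank at most $r$.

Keep the notation of the preceding proof, and let $T$ be the rank-$r$ truncation of $\widehat H$. Then $0\preceq T\preceq\widehat H\preceq H$. By Ky Fan's inequality,

$$
\operatorname{tr}T\ge\sum_{i\le r}v_i^\top\widehat Hv_i=\sum_{i\le r}\lambda_iP_{ii},
$$

so $\operatorname{tr}(H-T)\le\tau+s$. By Weyl's inequality, the eigenvalues of $H-T$ other than the largest sum to at least $\tau-\lambda_{r+1}$. Hence $\|H-T\|_2\le\lambda_{r+1}+s$. Now apply (7) and Lemma 1, with $T$ as the approximation. ∎

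*Proof of Theorem 3.* We use the error decomposition of Tropp et al. (2017b) and estimate both of its terms by Lemma 2. Put $F=(I-QQ^\top)A$ and $D=A-\widehat A$. In the notation of the proof of Theorem 1,

$$
\|F\|_F^2=\sum_{j\le m}\lambda_j(1-P_{jj})\le s+\tau .
$$

Thus (7) with $p=r+1$ gives $\mathbb E\|F\|_F^2\le2\tau$.

Now condition on $\Omega$, and let $q\le\ell_1$ be the number of columns of $Q$. The matrix $Z=Q^\top\Phi\in\mathbb R^{q\times\ell_2}$ is standard Gaussian. Apply (5) to $Z$, with unit variances and with $(q,q,\ell_2)$ in place of $(m,r,\ell)$. After division by $\varepsilon$, it reads

$$
\mathbb E_\Phi\operatorname{tr}\big[(\varepsilon I+ZZ^\top)^{-1}\big]\le\frac{q}{\ell_2-q-1}\le1 .
$$

Let $\varepsilon\to0$. By monotone convergence, $ZZ^\top$ is almost surely invertible, and $B=(\Phi^\top Q)^\dagger=(ZZ^\top)^{-1}Z$ satisfies $\mathbb E_\Phi\|B\|_F^2\le1$.

Since $B\Phi^\top Q=I$, we have $D=F-QB\Phi^\top F$. Because $Q^\top F=0$, these two terms are orthogonal, and the Gaussian matrix $F^\top\Phi$ is independent of $Z$, hence of $B$. Using $\mathbb E_\Phi[\Phi^\top FF^\top\Phi]=\|F\|_F^2I$, we obtain

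$$
\mathbb E_\Phi\|D\|_F^2=\big(1+\mathbb E_\Phi\|B\|_F^2\big)\|F\|_F^2\le2\|F\|_F^2 .
$$

Averaging over $\Omega$ and applying the Cauchy–Schwarz inequality gives

$$
\mathbb E\|D\|_2^2\le4\tau,\qquad \mathbb E\|D\|_2\le2\sqrt\tau . \tag{8}
$$

Finally, $E=A^\top D+D^\top A-D^\top D$, so $\|E\|_2\le2\sqrt{\lambda_1}\,\|D\|_2+\|D\|_2^2$. Hence $\mathbb E\|E\|_2\le\Theta_H$, and Lemma 1 gives both claims. ∎

**Remark 2.** Under the hypotheses of Theorem 3, $\lambda_1$ can be removed from the condition number bound. The norms $\|x\|_{I+H}$ and $\|x\|_{I+\widehat H}$ are the Euclidean lengths of $(x,Ax)$ and $(x,\widehat Ax)$. Both are at least $\|x\|_2$, and they differ by at most $\|D\|_2\|x\|_2$. Each is therefore at most $1+\|D\|_2$ times the other, so $\sqrt\kappa\le(1+\|D\|_2)^2$. By (8),

$$
\mathbb E[\sqrt\kappa\,]\le1+4\sqrt\tau+4\tau .
$$

This improves on Theorem 3 when $\lambda_1>1$ and $\tau>0$.

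## 5 Conclusion and future work

The expectation bounds for all three Gaussian sketches follow from inequality (4). For the main theorem, the whole argument consists of Lemma 1, Lemma 2, and the estimates (6) and (7).

The proof uses Gaussianity through (2) and controls only expectations. The classical structural bound also applies to other test matrices and leads to strong tail estimates, which we have not recovered. It would be useful to know whether weighted forms of Lemma 2 give equally short proofs of higher-moment bounds.
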